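# A ROBBINS–MONRO PROCEDURE WITHOUT A SIGN CONDITION, WITH APPLICATIONS TO NONLINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct one nonrandom sequence of gain matrices, each a smooth function of the current iterate, for which the Robbins–Monro recursion converges almost surely to the unique zero of an unknown mean function. No sign, monotonicity, gradient or stability condition is imposed. The recursion is linear in the observation, stores only the current iterate and the time, and uses no projection.

The observations must be Lipschitz in the iterate, apart from martingale noise, and must satisfy second moment conditions that allow dependence. The norm of the mean function must exceed an unknown multiple of a positive function of the distance to the zero; that function is arbitrary but fixed in advance. If the norm grows linearly near the zero and the noise has a martingale approximation, the error is $O(n^{-1/2}(\log n)^\alpha)$ for any preassigned $\alpha>1/2$.

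It follows that the Albert–Gardner estimator can be made globally consistent in every identifiable, locally Lipschitz regression with second moments and a known design distribution. Under further regularity conditions it also has the asymptotic expansion of least squares.

AMS 2020 Subject Classification: 62L20, 62J02.

Key Words and Phrases: Stochastic approximation, recursive estimation, global convergence, universal gain, nonlinear regression, dependent errors.

## 1. Introduction.

The subject of this paper is the recursion
$$x_{n+1}=x_n-n^{-1}H_nW_n. \tag{1.1}$$
Here $W_n$ is a noisy observation of an unknown function $\bar h$ at $x_n$, the matrix $H_n$ is a gain, and the object is to find the zero $\theta$ of $\bar h$.

Convergence theorems for (1.1) assume, in one form or another, that the average step leads toward $\theta$. Robbins and Monro (1951) require $\bar h(x)$ to have the sign of $x-\theta$. Kushner and Clark (1978) require stability of an associated differential equation. Ruppert (n.d.), whose report is our starting point, allows dependent data and dispenses with projections, but requires $\bar h$ to be the gradient of a function with a single critical point. Monotonicity conditions remain in recent work; see Ortega et al. (2019) and Nguyen (2026).

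Theorem 3.1 shows that no such assumption is needed if $H_n$ may be a fixed function of $n$ and $x_n$. Choose any positive continuous function $\omega$ on $(0,\infty)$. A single sequence $H_n(\cdot)$ then gives almost sure convergence, from every starting point, for every Lipschitz $\bar h$ with $\|\bar h(x)\|$ at least a positive multiple of $\omega(\|x-\theta\|)$. The noise is subject to the moment and Lipschitz conditions A1 to A3 below.

In one dimension, for instance, the same gains serve for $x-\theta$, for $\theta-x$ and for $|x-\theta|$. The gains may be taken to grow as slowly as we please. If $\|\bar h\|$ grows linearly near $\theta$ and the noise has a martingale approximation, the usual rate $n^{-1/2}$ is attained up to a logarithmic factor.

The motivation comes from the model $Y_n=F(Z_n,\theta)+e_n$, for which Albert and Gardner (1967) proposed the estimator
$$\hat\theta_{n+1}=\hat\theta_n+a_n[Y_n-F(Z_n,\hat\theta_n)]. \tag{1.2}$$
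They analyzed the Gauss–Newton choice of $a_n$ with a projection onto a set close to $\theta$. Ruppert removed the projection, provided that the limiting sum of squares has no critical point but $\theta$. This leaves the question of which models admit any globally convergent recursion of the form (1.2).

Theorem 4.2 answers it for locally Lipschitz models with second moments and a known design distribution: identifiability suffices. For smooth models with nonsingular information and weakly dependent errors, nothing is lost to first order in comparison with least squares.

Other routes to global convergence change the form of the procedure. Ruppert (1985) estimates derivatives of $\bar h$ from additional observations. Gelfand and Mitter (1991) add annealing noise to a gradient recursion. Yakowitz (1993) and Dippon (1998) combine a local recursion with a stored global estimate. The difficulty in (1.1) is that two candidates cannot be stored and compared, and the observation cannot even be squared.

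Lemma 3.1 overcomes this. It shows that a gain made of narrow travelling pulses, although it acts linearly on $\bar h(x)$, can imitate any smooth feedback $G(x,\bar h(x))$ with $G(x,0)=0$. It can do so while being almost zero, on average over time, at every fixed $x$. Lemma 3.2 uses such feedback to visit trial points and to undo each visit unless $\bar h$ is small there.

Several of these ideas have precedents. Cover (1969) used time-varying rules as a substitute for memory. Oscillating gains are familiar in control theory; see Nussbaum (1983), Coron (1992) and Dürr et al. (2013). The closest work known to us is that of Scheinker and Krstić (2013), who bring a deterministic system with unknown control directions near a known equilibrium. Transport by a travelling wave is reviewed by Reimann (2002), and the device of undoing a computation is due to Bennett (1973).

Our results are asymptotic existence theorems. The gains conceal an exhaustive search, whose cost is at least exponential in the dimension, and we do not propose them for practical use.

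## 2. Notation and assumptions.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm of a vector or matrix. Smooth means infinitely differentiable. Limits and $O(\cdot)$ statements about random variables hold almost surely, except those written $O_P$ or $o_P$. Recursions may be started at any time from any nonrandom point of $\mathbb R^p$.

Let $(\mathcal F_n)$ be a filtration. The observation at time $n$ is
$$W_n=h(x_n,\xi_n)+\nu_n\in\mathbb R^m,$$
where $h$ is Borel measurable and the random vectors $\xi_n,\nu_n$ are $\mathcal F_n$-measurable. A *gauge* is a positive continuous function on $(0,\infty)$.

**A1.** There are a probability measure $\mu$ and a constant $c$ such that, whenever $E_\mu g=0$,
$$E\max_{l\le N}\Big(\sum_{i=n+1}^{n+l}g(\xi_i)\Big)^2\le cN\,E_\mu g^2\qquad\text{for all }n,N.$$

**A2.** There is a function $w\ge1$ with $E_\mu w^2<\infty$ such that $\|h(0,\xi)\|\le w(\xi)$ and $\|h(x,\xi)-h(y,\xi)\|\le w(\xi)\|x-y\|$.

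**A3.** $E(\nu_n\mid\mathcal F_{n-1})=0$ and $\sup_nE\|\nu_n\|^2<\infty$.

NOTATION. Let $\bar h(x)=E_\mu h(x,\xi)$, and fix a gauge $\omega$.

**A4.** For some $\theta$ and some $c_0>0$, we have $\bar h(\theta)=0$ and $\|\bar h(x)\|\ge c_0\,\omega(\|x-\theta\|)$ for all $x\ne\theta$.

REMARKS. A1 is the unweighted case of Ruppert's maximal inequality, and the Lipschitz condition in A2 is also his. The classical Robbins–Monro model is the case $h=\bar h$; the law of $\nu_n$ may then depend on $x_n$.

Every continuous $\bar h$ with exactly one zero satisfies A4 for some gauge. The single gauge $\omega(s)=\exp(-s-1/s)$ covers all those whose zero has finite order and whose norm decays at most polynomially at infinity.

The remaining assumptions are not needed for consistency.

**A5.** $\liminf_{x\to\theta}\|\bar h(x)\|/\|x-\theta\|>0$.

**A6.** $h(\theta,\xi_n)=\eta_n+\zeta_{n-1}-\zeta_n$, where $(\eta_n,\mathcal F_n)$ is a martingale difference sequence and $\sup_nE(\|\eta_n\|^2+\|\zeta_n\|^2)<\infty$.

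**A7.** A second observable function $\tilde h(x,\xi)\in\mathbb R^p$ satisfies $E_\mu\tilde h(\theta,\xi)=0$ and $\|\tilde h(x,\xi)\|\le\Gamma(\|x\|)w(\xi)$, where $\Gamma$ is a given increasing function. There is a matrix $J(\xi)$ with $E_\mu J=I$ and $\|J\|\le w$ such that, for $\|x-\theta\|\le1$,
$$\|\tilde h(x,\xi)-\tilde h(\theta,\xi)-J(\xi)(x-\theta)\|\le w(\xi)\|x-\theta\|^2.$$

REMARK. A1 and A6 hold for a stationary sequence with summable $\rho$-mixing coefficients and its natural filtration. For centered $g$, put $\zeta_n=\sum_{k\ge1}E(g(\xi_{n+k})\mid\mathcal F_n)$, as in Gordin (1969). Then $g(\xi_n)+\zeta_n-\zeta_{n-1}$ is a martingale difference, and Doob's inequality gives A1.

## 3. General results.

NOTATION. A *control* is a smooth function $A:[0,1]\times\mathbb R^p\to\mathbb R^{p\times m}$ which is bounded together with its first derivatives and vanishes for $t$ near 0 and 1. Its *energy* is
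$$\sup_x\int_0^1\|A(t,x)\|^2\,dt.$$
Controls $A_1,\dots,A_k$ are *concatenated* by using $kA_i(kt-i+1,x)$ on $[(i-1)/k,i/k]$. This composes the time-one maps of the equations $\dot x=A_i(t,x)f(x)$. The resulting energy is at most $k$ times the sum of the energies.

**LEMMA 3.1.** *Let $Q\subset\mathbb R^p$ be a closed cube. Let $G:\mathbb R^p\times\mathbb R^m\to\mathbb R^p$ be smooth, with $G(x,0)=0$ for all $x$, and with $G(x,\cdot)=0$ for $x$ outside a compact subset of the interior of $Q$.*

*For all $L,\varepsilon>0$ there is a control $A$ of energy at most $\varepsilon$, vanishing for $x\notin Q$, with the following property. If $f:Q\to\mathbb R^m$ is bounded by $L$ and is $L$-Lipschitz, then the time-one maps of*
$$\dot x=A(t,x)f(x)\qquad\text{and}\qquad\dot x=G(x,f(x))$$
*differ by at most $\varepsilon$ on $Q$.*

PROOF. *Step 1: a sum of threshold functions.* Fix $\delta>0$. We claim that there are $\gamma\in(0,1)$, finitely many nonzero vectors $v_l\in\mathbb R^p$, and smooth maps $u_l:\mathbb R^p\to\mathbb R^m$ vanishing outside $Q$, such that
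$$\Big\|\sum_ls_lv_l-G(x,r)\Big\|\le\delta\qquad(x\in Q,\ \|r\|\le L) \tag{3.1}$$
for all numbers $s_l\in[0,1]$ satisfying
$$s_l=1\ \text{ if }u_l(x)'r\ge1+\gamma,\qquad s_l=0\ \text{ if }u_l(x)'r\le1-\gamma. \tag{3.2}$$

Take a smooth $\beta:\mathbb R^p\to[0,1]$ which vanishes outside $Q$ and equals 1 wherever $G(x,\cdot)\ne0$. Then $G(x,r)=G(x,\beta(x)r)$. By the Weierstrass theorem this is within $\delta/2$ of $P(x,\beta(x)r)$, for a polynomial map $P$ with $P(x,0)=0$.

Each monomial of $P$ is a product of $d\ge1$ linear forms in $r$ with coefficients polynomial in $x$. By polarization, it is a linear combination of $d$th powers of such forms. Hence $P(x,\beta(x)r)$ is a finite sum of terms $v\,(u(x)'r)^d$, with $u$ smooth and vanishing outside $Q$.

On a bounded interval, $s^d$ is uniformly approximated by a staircase $\sum_ic_i1\{s/t_i>1\}$, with distinct nonzero thresholds $t_i$ and arbitrarily small jumps $c_i$. For small $\gamma$, no $s$ satisfies $|s/t_i-1|<\gamma$ for more than one $i$. The pairs $(c_iv,\,u/t_i)$ therefore satisfy the claim.

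*Step 2: one threshold.* Let $1/\tau$ and $k\ge3$ be positive integers. Let $\psi:\mathbb R\to[0,1]$ be smooth and of period 1, equal to 1 at the integers and to 0 at distance $1/k$ or more from them. For one pair $(v,u)=(v_l,u_l)$, define
$$A_l(t,x)=\tau\,\psi(\sigma)\,v\,u(x)',\qquad \sigma=k\Big(\frac{v'x}{\tau\|v\|^2}-t\Big).$$
For fixed $x$, the phase $\sigma$ runs through $k$ periods, so $\int_0^1\|A_l\|^2dt=O(1/k)$ uniformly in $x$. A fixed smooth change of time turns $A_l$ into a control with the same time-one map and at most twice the energy. We compute before making this change.

A solution of $\dot x=A_lf$ has the form $x(t)=x(0)+\tau q(t)v$. Writing $b(t)=u(x(t))'f(x(t))$, we have along the solution
$$\dot\sigma=k(\psi(\sigma)b-1),\qquad \Delta:=\sigma(0)-\sigma(1)=k(1-q(1)).$$
We use four observations.

1. The phase cannot cross a half-integer upward. Hence $\Delta\ge-1$.
2. Descending through a gap between two pulses takes time $(1-2/k)/k$. Hence $(\Delta-2)(1-2/k)\le k$.
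3. If $b>1$ throughout, the phase cannot cross an integer downward. Hence $\Delta\le1$.
4. If $b\le1-\gamma/2$ throughout, then $\dot\sigma\le-k\gamma/2$, and descending through one period takes time at most $k^{-1}(1+4/(k\gamma))$. Hence $\Delta\ge k/(1+4/(k\gamma))-1$.

Thus $q(1)$ is always within $O(1/k)$ of $[0,1]$. It is within $O(1/k)$ of 1 in case 3, and of 0 in case 4. These bounds are uniform in $f$ and $x(0)$.

*Step 3: Euler's method.* Call the successive application of all the $A_l$ a sweep. Solutions remain in $Q$. A sweep starting at $x$ stays within $O(\tau)$ of $x$, uniformly in $k$ and $f$. For small $\tau$, each $u_l'f$ therefore stays within $\gamma/2$ of its value at $x$.

By Step 2, (3.1) and (3.2), the sweep ends within $\tau(\delta+O(1/k))$ of $x+\tau G(x,f(x))$. Let $A$ be the concatenation of $1/\tau$ sweeps. The field $G(x,f(x))$ is bounded and Lipschitz, uniformly in $f$. By Gronwall's inequality the two time-one maps differ by at most $C(\delta+\tau+O(1/k))$, where $C$ depends only on $G$ and $L$.

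Choose first $\delta$, then $\tau$, and finally $k$. The number of pieces does not depend on $k$, so the energy of $A$ also tends to zero as $k\to\infty$. □

NOTATION. Put $D=8(p+1)$ and $\kappa=(p+1)D\sqrt p$. For $i=0,\dots,p$, the $i$th *grid* is the set of points having some coordinate in $8i+D\mathbb Z$. It divides $\mathbb R^p$ into cubical cells of side $D$.

**LEMMA 3.2.** *Let $\omega_0$ be a gauge, $L\ge1$ and $0<\varepsilon\le1$. There is a control $A$ of energy at most $\varepsilon$ with the following properties.*

*(i) The interval $[0,1]$ is divided into $p+1$ consecutive intervals, one for each grid. On each of them, $A(t,x)=0$ for $x$ within distance 1 of the corresponding grid.*

*(ii) Suppose $f:\mathbb R^p\to\mathbb R^m$ is $L$-Lipschitz, $f(y^*)=0$, and $\|f(x)\|\ge\omega_0(\|x-y^*\|)$ for $0<\|x-y^*\|\le\kappa$. Then every solution of $\dot x=A(t,x)f(x)$ with $\|x(0)-y^*\|\le1$ has $\|x(1)-y^*\|\le\varepsilon$.*

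PROOF. Choose $\delta>0$ and then $T$ so that
$$12\delta\le\varepsilon,\qquad 4L\delta<\min_{[\varepsilon/4,\kappa]}\omega_0,\qquad T\min_{[\delta,1]}\omega_0^2\ge\log(1/\delta).$$
Let $\chi(y,r)\in[0,1]$ be smooth. Let it equal 1 if $\|y\|\le2\delta$ and $\|r\|\le3L\delta$, and equal 0 if $\|y\|\ge3\delta$ or $\|r\|\ge4L\delta$.

Take one cell of a grid, and let $Q$ consist of its points at distance at least 1 from the grid. Let $\beta\in[0,1]$ be smooth, with compact support in the interior of $Q$, and equal to 1 at the points of the cell at distance at least 2 from the grid. For $z$ in a finite $\delta$-net of $Q$, define
$$G_z^-(x,r)=-T\beta(x)\|r\|^2(x-z),\qquad G_z^+(x,r)=-\{1-\chi(x-z,r)\}\,G_z^-(x,r).$$
Extend these periodically to the other cells. In each cell, $z$ will denote the corresponding translate.

A *visit* to $z$ consists of following $G_z^-(x,f(x))$ for unit time and then $G_z^+(x,f(x))$ for unit time. Make all the visits for grid 0, then all those for grid 1, and so on.

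Consider a visit starting at $x$, where $\|x-y^*\|\le1$. The cell containing $x$ lies within distance $\kappa$ of $y^*$. The first flow moves along the segment from $x$ to $z$. The second retraces that path at no greater speed. So the visit ends on the segment.

If $\|z-y^*\|>\varepsilon/2$, every point within $3\delta$ of $z$ is at least $\varepsilon/4$ from $y^*$, and so has $\|f\|>4L\delta$. The factor $\chi$ then vanishes, and the visit ends exactly at $x$. In all cases, therefore, the distance from $y^*$ after the visit is at most
$$\max(\|x-y^*\|,\ \varepsilon/2). \tag{3.3}$$

Each coordinate of $y^*$ is at distance less than 4 from $8i+D\mathbb Z$ for at most one $i$. Hence some grid is at distance at least 4 from $y^*$. For that grid, $\beta=1$ on the unit ball about $y^*$, and some net point $z$ has $\|z-y^*\|\le\delta$.

In the first half of the visit to this $z$, the distance to $z$ decays at exponential rate at least $\log(1/\delta)$ as long as it exceeds $2\delta$. It starts at 2 or less, so it ends at $2\delta$ or less. At that point $\|f\|\le3L\delta$, so $G_z^+=0$ and there is no return. By (3.3), the whole sequence of visits maps the unit ball about $y^*$ into the ball of radius $\varepsilon/2$.

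Finally, replace each of these finitely many flows by a control from Lemma 3.1, with $L\kappa$ in place of $L$. Extend the controls periodically and concatenate them. Cells meeting the ball of radius 2 about $y^*$ lie within distance $\kappa$ of $y^*$, so Lemma 3.1 applies in them. On that ball the original flow maps are Lipschitz, uniformly in $f$ and $y^*$. If the tolerances in Lemma 3.1 are small enough, the accumulated error is at most $\varepsilon/2$ and the energy is at most $\varepsilon$. □

We turn to the stochastic recursion. Multiplying the observation at $x$ by $(1+\|x\|^2)^{-1/2}$ preserves A2 to A6, with $3w$ in place of $w$ and $\omega(s)/(1+s)$ in place of $\omega$. This factor and its gradient are bounded by 1, and it can be absorbed into the gain. We may therefore assume in the proofs that
$$\|h(x,\xi)\|\le w(\xi)\qquad\text{for all }x. \tag{3.4}$$

NOTATION. Put $w_n=w(\xi_n)+\|\nu_n\|$ and $d_n=x_n-\theta$. A problem has *size at most $L$* if $c$, $E_\mu w^2$ and the supremum in A3 are at most $L$. When A6 is assumed, its supremum is included. In that case $\bar h$ is $L$-Lipschitz, and by A1, $\sup_nEw_n^2$ is bounded in terms of $L$.

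The next lemma is a form of the blocking argument used by Ruppert.

**LEMMA 3.3.** *Suppose A1 to A3 hold, $E_\mu g=0$ and $\|g\|\le w$. For any $N$ consecutive times there is a random variable $U\ge0$, with $EU$ bounded in terms of the size alone, such that*
$$\Big\|\sum_{n=a}^bC_ng(\xi_n)\Big\|\le U(MN^{0.8}+M_1N^{0.4}).$$
*This holds for every subinterval $[a,b]$ and all matrices $C_a,\dots,C_b$, random or not, with $\|C_n\|\le M$ and $\|C_{n+1}-C_n\|\le M_1w_n/N$.*

PROOF. Cut the times into at most $2N^{0.6}$ pieces of length at most $2N^{0.4}$. On the intersection of $[a,b]$ with each piece, replace $C_n$ by its first value. This proves the inequality with
$$U=2N^{-0.8}\sum_{\text{pieces}}\max\|\text{partial sums of }g(\xi_n)\|+N^{-1.4}\sum_{\text{pieces}}\Big(\sum w_n\Big)^2.$$
The bound on $EU$ follows from A1, applied to each coordinate, and the Cauchy–Schwarz inequality. □

NOTATION. To *run* a control $A$ *at scale* $\ell$ on the times $a\le n<a+N$ is to put
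$$x_{n+1}=x_n+N^{-1}C_nW_n,\qquad C_n=A\big((n-a)/N,\ x_n/\ell\big). \tag{3.5}$$
The *noise* of the run is
$$V=N^{-1}\max_{a\le b<a+N}\Big\|\sum_{n=a}^bC_n\{h(\theta,\xi_n)+\nu_n\}\Big\|.$$

**LEMMA 3.4.** *Let $A$ be given by Lemma 3.2 for $(\omega_0,L,\varepsilon)$. There is $K\ge1$, depending only on $A$, $L$ and $\varepsilon$, with the following property. Suppose A1 to A4 and (3.4) hold with size at most $L$, and consider a run with $N\ge K$ and $\ell\ge N^{-1/2}$. Outside an event of probability at most $K(N^{-0.1}+N^{-1}\ell^{-2})$:*

*(a) $\|x_n-x_a\|\le\kappa\ell$ for $a\le n\le a+N$.*

*(b) $\|d_n\|\le K(\|d_a\|+V)$ for $a\le n\le a+N$.*

*(c) If $\|d_a\|\le\ell$, $V\le\ell/K$, and $\|\bar h(x)\|\ge\ell\,\omega_0(\|x-\theta\|/\ell)$ for $0<\|x-\theta\|\le\kappa\ell$, then $\|d_{a+N}\|\le2\varepsilon\ell$.*

*Moreover,*
$$EV\le K(1+\ell^{-1})N^{-0.2}, \tag{3.6}$$
*and under A6, for all $s>0$,*
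$$P(V>s)\le\frac K{Ns^2}+\frac{K(1+\ell^{-1})}{Ns}. \tag{3.7}$$

PROOF. Let $C$ denote constants depending only on $A$, $L$ and $\varepsilon$. By (3.4),
$$\|x_{n+1}-x_n\|\le Cw_n/N,\qquad \|C_{n+1}-C_n\|\le C(1+\ell^{-1})w_n/N. \tag{3.8}$$
Except with probability $C/(N\ell^2)$, every step is shorter than $\ell$. By Lemma 3.2(i), $x_n/\ell$ then stays in a single cell during each of the $p+1$ intervals. This proves (a).

By A1, $N^{-1}\sum w(\xi_n)\le2L$ except with probability $C/N$. Since
$$\|d_n\|\le\|d_a\|+V+CN^{-1}\sum_{i=a}^{n-1}w(\xi_i)\|d_i\|,$$
Gronwall's inequality proves (b).

For (c), put $y_n=x_n/\ell$, $y^*=\theta/\ell$, $f(y)=\bar h(\ell y)/\ell$, and
$$g(y,\xi)=\ell^{-1}\{h(\ell y,\xi)-h(\theta,\xi)\}-f(y).$$
Then $g$ has mean zero under $\mu$, vanishes at $y^*$, and has Lipschitz constant at most $2Lw(\xi)$. The run becomes
$$y_{n+1}=y_n+N^{-1}C_nf(y_n)+N^{-1}C_ng(y_n,\xi_n)+(N\ell)^{-1}C_n\{h(\theta,\xi_n)+\nu_n\}. \tag{3.9}$$

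Let $B$ be the ball of radius $\kappa+2$ about $y^*$. Take a finite smooth partition of unity $(\pi_i)$ on $B$, with $\pi_i$ supported within $\delta$ of a point $z_i\in B$. It can be taken to be the translate of a fixed one. Until $y_n$ leaves $B$, replacing $g(y_n,\xi_n)$ by $\sum_i\pi_i(y_n)g(z_i,\xi_n)$ changes the partial sums of the third term in (3.9) by at most $C\delta$.

Apply Lemma 3.3 to a constant multiple of each $g(z_i,\cdot)$, with coefficients $\pi_i(y_n)C_n$. By (3.8) and $\ell^{-1}\le N^{1/2}$, the partial sums after the replacement are bounded by a variable of mean at most $C_\delta N^{-0.1}$. They are thus at most $\delta$, except with probability $C_\delta\delta^{-1}N^{-0.1}$. The partial sums of the last term in (3.9) are at most $1/K$.

Until it leaves $B$, then, $y_n$ is Euler's approximation to $\dot y=A(t,y)f(y)$ with a cumulative perturbation of at most $C\delta+1/K$. The exact solution starting at $y_a$ stays within $\kappa+1$ of $y^*$, by Lemma 3.2(i). For small $\delta$ and large $K$, Gronwall's inequality keeps the approximation within $\varepsilon$ of it. So $y_n$ does not leave $B$, and (c) follows from Lemma 3.2(ii).

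Inequality (3.6) follows from (3.8), Lemma 3.3 for $h(\theta,\cdot)$, and Doob's inequality for $\sum C_n\nu_n$. Under A6, the sum defining $V$ equals
$$\sum_{n=a}^bC_n(\eta_n+\nu_n)+\{C_a\zeta_{a-1}-C_b\zeta_b\}+\sum_{n=a}^{b-1}(C_{n+1}-C_n)\zeta_n. \tag{3.10}$$
The maxima over $b$ of the first two terms have second moments at most $CN$. By (3.8), that of the third has mean at most $C(1+\ell^{-1})$. Markov's inequality gives (3.7). Take $K$ larger than all the constants which have appeared. □

**THEOREM 3.1.** *Fix $p$, $m$, a gauge $\omega$, a number $\alpha>1/2$, and positive numbers $\Lambda_n\to\infty$. There are smooth functions $H_n:\mathbb R^p\to\mathbb R^{p\times m}$, depending on nothing else, with $\sup_x\|H_n(x)\|\le\Lambda_n$ and Lipschitz constants at most $n^{1/2}$, such that the recursion*
$$x_{n+1}=x_n-n^{-1}H_n(x_n)W_n \tag{3.11}$$
*has the following properties.*

*(i) Under A1 to A4, $x_n\to\theta$.*

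*(ii) Under A1 to A6, $\|x_n-\theta\|=O(n^{-1/2}(\log n)^\alpha)$.*

PROOF. *The controls.* For each level $j\ge2$, take four controls from Lemma 3.2, all with $L=j$.

* The *global* control is run at scale $\ell=j!$. It has gauge $s\mapsto\omega(\ell s)/(j\ell)$, and $2\varepsilon\ell=1/j$. Let $K_j$ be its constant in Lemma 3.4.
* The *preparatory* control is run at scale $\ell=12\kappa/j$. It has gauge $s\mapsto\omega(\ell s)/(j\ell)$, and $2\varepsilon\ell=1/(jK_j)$.
* The *descent* control has gauge $s/j$, and $2\varepsilon=1/(8\kappa)$.
* The *holding* control has gauge $s/j$, and $2\varepsilon=1/(4K_j^*)$. Here $K_j^*$ is the largest constant in Lemma 3.4 among the first three kinds of control at levels $j$ and $j+1$.

*The schedule.* Epoch $k$ consists of the times $2^k\le n<2^{k+1}$. It is divided into two runs of length $N=2^{k-1}$. Put $\ell_k=2^{-k/2}k^\alpha$. Level $j$ consists of the epochs $k_j\le k<k_{j+1}$. Before level 2 the gain is zero.

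The second run of every epoch $k$ of level $j$ uses the holding control at scale $\ell_k$. The first run uses the preparatory control if $k=k_j$ and the global control if $k=k_j+1$. In later epochs it uses the descent control at scale
$$s_k=\max\{2^{-(k-k_j-2)}\,2/j,\ \ell_k\}.$$
By (3.5), this defines $H_n$.

We choose $k_2,k_3,\dots$ in turn, each so large that the following conditions hold.

1. The runs of level $j$ meet the conditions on $N$ and $\ell$ in Lemma 3.4, and $\sum_{k\ge k_j}\ell_k\le1/(2\kappa jK_j)$.
2. If $j>2$, level $j-1$ contains a descent run with $s_k=\ell_k$.
3. The stated bounds on $H_n$ hold at level $j$.
4. For every problem of size at most $j$, the following events of level $j$ have total probability at most $2^{-j}$, where $K$ is the constant of the run concerned:
   - the exceptional events of Lemma 3.4, in all runs;
   - the events $V>1/(jK)$, in the preparatory and global runs;
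   - if A6 holds, the events $V>\ell_k/(2K)$, in both runs of every epoch $k$.

Condition 3 can be met because $n/N\le4$, the controls are fixed within a level, and all scales in epoch $k$ are at least $\ell_k$. For condition 4, Lemma 3.4 bounds the probability arising in epoch $k$ by $C_j(2^{-0.1k}+k^{-2\alpha})$, with $C_j$ independent of $k_j$. This is summable in $k$.

Now fix a problem. It has size at most $j$, and $c_0\ge1/j$, for all large $j$. By the Borel–Cantelli lemma only finitely many of the events in condition 4 occur. Fix such a sample point, and take $j$ large.

*Proof of (i).* By Lemma 3.4(a), the distance from $\theta$ at the start of the $j$th global run is at most a constant plus $\kappa$ times the sum of all earlier scales. That sum is
$$\sum_{i<j}i!+O(\log j)=o(j!).$$
So Lemma 3.4(c) applies, and the global run ends within $1/j$ of $\theta$.

The scales of the remaining runs of level $j$ add up to at most $5/j$. During those runs, therefore,
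$$\|d_n\|\le(1+5\kappa)/j\le12\kappa/(j+1).$$

It remains to bound $d_n$ during the first three runs of a level. By the last display for level $j-1$, the preparatory run of level $j$ starts within $12\kappa/j$ of $\theta$. It stays within $12\kappa(1+\kappa)/j$ by (a), and ends within $1/(jK_j)$ by (c). The holding run that follows moves the iterate by at most $\kappa\ell_{k_j}\le1/(jK_j)$. By (b), the global run then stays within $3/j$ of $\theta$. Thus $\|d_n\|=O(1/j)$ throughout level $j$.

*Proof of (ii).* By A4 and A5, for large $j$ we have $\|\bar h(x)\|\ge\|x-\theta\|/j$ whenever $\|x-\theta\|\le\kappa$. All descent and holding scales are at most 1, so the condition on $\bar h$ in Lemma 3.4(c) holds for these runs.

Call epoch $k$ *locked* if its holding run starts within $\ell_k$ of $\theta$. That run then stays within $(1+\kappa)\ell_k$ and ends within $\ell_k/(4K_j^*)$. By (b), the first run of the next epoch, whatever its kind, stays within
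$$\ell_k/4+\ell_{k+1}/2\le\ell_{k+1}.$$
So all later epochs are locked, and $\|d_n\|\le(1+\kappa)\ell_k$ throughout each later epoch $k$. This is the asserted rate. It suffices to show that every large level contains a locked epoch.

The first descent run of level $j$ starts within $2/j$ of $\theta$, and hence within its own scale. Suppose that the descent run of epoch $k$ starts within $s_k$. By (c), it ends within $s_k/(8\kappa)$. If $s_k\le8\kappa\ell_k$, the epoch is locked. Otherwise (a) shows that the epoch ends within
$$s_k/(8\kappa)+\kappa\ell_k\le s_k/4\le s_{k+1},$$
and the argument repeats. By condition 2, the first alternative occurs before the level ends. □

The dependence of the gain on $x$ is necessary, and the exponent $1/2$ in its Lipschitz constant cannot be lowered without losing (ii).

**PROPOSITION 3.1.** *Let $p=m=1$ and $\sum n^{-2}\sup_x|H_n(x)|^2<\infty$. Let $x_n^\pm$ solve (3.11) with $W_n=\pm x_n^\pm$, starting from 1 at a sufficiently late time. If the $H_n$ do not depend on $x$, the two sequences do not both tend to 0. If both sequences are $O(n^{-1/2}(\log n)^\alpha)$, the Lipschitz constants of the $H_n$ are not $o(n^{1/2}(\log n)^{-\alpha})$.*

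PROOF. Start so late that $|H_n|\le n/2$. Expansion of the logarithm gives
$$\log|x_n^+x_n^-|\ge-C-\sum_{i<n}i^{-1}|H_i(x_i^+)-H_i(x_i^-)|.$$
This proves the first assertion. In the second case the left side is at most $-(1-o(1))\log n$. Lipschitz constants of the excluded order would make the sum $o(\log n)$. □

So far we have not used the fact that the controls have small energy. It implies that a search hardly disturbs an estimate which is already accurate. This lets us make a Newton-type recursion globally convergent without changing its first order behavior.

**THEOREM 3.2.** *Fix $p$, $m$, $\omega$ and $\Gamma$. There are a set $\mathcal N$ of integers of density zero, smooth gains $H_n$, and smooth functions $\chi_n:\mathbb R^p\to[0,1]$ equal to 1 on balls about the origin with radii tending to infinity, all depending on nothing else, such that the following holds. Use (3.11) for $n\in\mathcal N$, and otherwise put*
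$$x_{n+1}=x_n-n^{-1}\chi_n(x_n)\tilde h(x_n,\xi_n). \tag{3.12}$$
*Under A1 to A4, A6 and A7, we have $x_n\to\theta$ and*
$$x_n-\theta=-n^{-1}\sum_{i=1}^n\tilde h(\theta,\xi_i)+o_P(n^{-1/2}).$$

PROOF. *Construction.* For $j\ge2$, let $A_j$ be given by Lemma 3.2 with $L=j$, gauge $s\mapsto\omega(j!\,s)/(j\cdot j!)$ and $\varepsilon=1/(2j^2j!)$. Let $K_j$ be its constant in Lemma 3.4. Choose $\rho_j\in(0,1]$ so that $A_j(t,x/j!)$ changes by at most $1/j$ when $x$ moves by at most $\rho_j$.

Run $A_j$ at scale $j!$ on the $N_j=\lfloor n_j/j\rfloor$ times beginning at $n_j$. These times form $\mathcal N$. Let $\chi\in[0,1]$ be smooth, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Between runs $j$ and $j+1$ put $\chi_n(x)=\chi(x/j)$, and before the first run put $\chi_n=\chi$.

Take $n_j\ge n_{j-1}^3$ so large that $N_j\ge n_j^{0.9}$, $\Gamma(2j)\le n_j^{0.4}$, and
$$K_j^2N_j^{-0.1}\le2^{-j}\rho_j,\qquad \sup_yN_j^{-1}\sum_{i<N_j}\|A_j(i/N_j,y)\|^2\le2j^{-2}. \tag{3.13}$$
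The last inequality is possible because $A_j$ has energy at most $j^{-2}$.

By Lemma 3.4 and the Borel–Cantelli lemma, (a) to (c) hold in all late runs, and their noises satisfy $V\le K_jN_j^{-0.1}$. Also $w(\xi_n)\le n^{0.6}$ eventually, so late steps of (3.12) have length at most 1. Hence
$$\|x_{n_j}\|\le O(1)+2j+\kappa\sum_{i<j}i!=o(j!).$$
For large $j$, the $j$th run therefore ends within $1/j$ of $\theta$.

*Between runs.* Put $S_n=\sum_{i\le n}\tilde h(\theta,\xi_i)$ and $\Delta_n=(n-1)d_n+S_{n-1}$. For a step (3.12) with $\chi_n(x_n)=1$ and $\|d_n\|\le1$, A7 gives
$$\|\Delta_{n+1}-\Delta_n+(J(\xi_n)-I)d_n\|\le w(\xi_n)\|d_n\|^2.$$

Let $N$ run through the powers of 2. By A1 and the Borel–Cantelli lemma, eventually $\max_{n\le2N}\|S_n\|\le N^{0.6}$ and $\sum_{n\le2N}w(\xi_n)\le CN$. Similarly, the variable of Lemma 3.3 for a constant multiple of $J-I$ on $[N,2N)$ is eventually at most $N^{0.05}$.

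Suppose the steps $a,\dots,b$ are of type (3.12), lie in $[N,2N)$ with $N$ large, and have $\|d_n\|\le M\le1$. Lemma 3.3, with the $d_n$ as coefficients, gives
$$\|\Delta_{b+1}-\Delta_a\|\le C(MN^{0.85}+N^{0.45}+NM^2). \tag{3.14}$$
Consequently
$$\|d_{b+1}\|\le\frac{a-1}{b}\|d_a\|+C_1(N^{-0.4}+MN^{-0.15}+M^2).$$

If $\|d_a\|$ is small and $N$ is large, induction on $b$ shows that we may take $M=2\|d_a\|+2C_1N^{-0.4}$. Over a whole dyadic interval we then obtain $\|d_{2N}\|\le0.6\|d_N\|+2C_1N^{-0.4}$.

Now let $a=n_j+N_j$ with $j$ large. Since $0.6<2^{-0.7}$, iteration gives
$$\|d_n\|\le C\{\|d_a\|(a/n)^{0.7}+n^{-0.4}\}\qquad(a\le n\le n_{j+1}). \tag{3.15}$$
Summing (3.14) over dyadic intervals, we have for the same $n$
$$\|\Delta_n-\Delta_a\|\le C(n^{0.45}+\|d_a\|a^{0.7}n^{0.15}+a\|d_a\|^2). \tag{3.16}$$
As $\Delta_a=O(a)$ and $a\le2n_{j+1}^{1/3}$, it follows that $\Delta_{n_j}=O(n_j^{0.45})$. Therefore $d_{n_j}$ is both $O(n_j^{-0.4})$ and $O_P(n_j^{-1/2})$.

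*During runs.* Let $M_j$ be the maximum of $\|d_n\|$ in run $j$. By (b) and (3.13), eventually $M_j\le2^{1-j}\rho_j$. With (3.15), this proves that $x_n\to\theta$.

It also shows that in late runs
$$\|C_n\|\le c_n:=\|A_j((n-n_j)/N_j,\ \theta/j!)\|+1/j.$$
The $c_n$ are nonrandom, and $\sum c_n^2\le6N_j/j^2$ over the run, by (3.13). In the first term of (3.10) we may thus insert the predictable factor $1\{\|C_n\|\le c_n\}$ without altering any late run.

The maxima of the first two terms of (3.10) are now $O_P(N_j^{1/2}/j)$, and that of the third is $O_P(K_j)$. So $V=o_P(n_j^{-1/2})$. Moreover, within the run,
$$\max\|x_n-x_{n_j}\|\le V+M_jN_j^{-1}\sum c_nw(\xi_n)=V+M_j\,O_P(1/j).$$
Since $M_j$ is at most $\|d_{n_j}\|$ plus the left side, the left side is $o_P(n_j^{-1/2})$.

Because $N_j=o(n_j)$, A1 now shows that $\Delta_n=o_P(n^{1/2})$ uniformly during the run. At its end $d_a=O_P(a^{-1/2})$, so (3.16) extends this estimate to the times between runs. The expansion follows from the definition of $\Delta_n$. □

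## 4. Application to nonlinear regression.

We now consider (1.2) with gains of the form $a_n=a_n(Z_n,\hat\theta_n)$. The parameter may be anywhere in $\mathbb R^p$.

**B1.** $Y_n=F(Z_n,\theta)+e_n$, with $F$ known and Borel measurable. The vectors $\xi_n=(Z_n,e_n)$ satisfy A1 with $\mu=\mu_1\times\mu_2$. The design distribution $\mu_1$ is known, and $\mu_2$ has mean zero and finite variance.

**B2.** $F(\cdot,0)\in L^2(\mu_1)$. On each ball of $\mathbb R^p$, the function $F(z,\cdot)$ has a Lipschitz constant which, as a function of $z$, belongs to $L^2(\mu_1)$.

**B3.** If $x\ne y$, then $\mu_1\{z:F(z,x)\ne F(z,y)\}>0$.

For the comparison with least squares we need two more assumptions.

**B4.** $F(z,\cdot)$ has three continuous derivatives. On each ball, $F$ and these derivatives are dominated by a member of $L^4(\mu_1)$. With $b(z,x)$ the gradient of $F$ in $x$, the matrix $\Sigma(x)=\int b(z,x)b(z,x)'\,d\mu_1(z)$ is nonsingular for every $x$.

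**B5.** For every bounded measurable $\phi$, the sequence $\phi(Z_n)e_n$ has a decomposition as in A6.

REMARK. A1 and B5 hold for the mixing sequences of Section 2. They also hold for a periodic design with iid errors. In that case $g(\xi_n)$ is the sum of independent centered terms and a periodic sequence with bounded partial sums, so Doob's inequality gives A1.

The next lemma uses the standard embedding argument; compare Sauer, Yorke and Casdagli (1991).

**LEMMA 4.1.** *Under B2 and B3, there is a bounded measurable $\phi$ with values in $\mathbb R^{2p+1}$ such that $\Phi(x)=\int\phi(z)F(z,x)\,d\mu_1(z)$ is one-to-one.*

PROOF. Let $\phi_1,\phi_2,\dots$ be the indicators of the boxes with rational corners. Put $\phi=\sum2^{-i}U_i\phi_i$, where the $U_i$ are independent and uniform on $[-1,1]^{2p+1}$.

By B3, the set of pairs $x\ne y$ is a countable union of compact sets $S$, on each of which some one integral $\int\phi_i\{F(\cdot,x)-F(\cdot,y)\}\,d\mu_1$ is bounded away from zero. Conditioning on all the other $U_l$ gives
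$$P(\|\Phi(x)-\Phi(y)\|\le\delta)\le C\delta^{2p+1}\qquad\text{for }(x,y)\in S.$$
The set $S$ has a $\delta$-net of $O(\delta^{-2p})$ points, and $\Phi$ has a nonrandom Lipschitz constant on each ball. So the probability that $\Phi(x)=\Phi(y)$ somewhere on $S$ is $O(\delta)$, and hence zero. Almost every $\phi$ will serve. □

**THEOREM 4.2.** *(i) Under B1 to B3, there are gains $a_n(z,x)$, depending only on $F$ and $\mu_1$, such that (1.2) satisfies $\hat\theta_n\to\theta$ for every $\theta$ and every starting value.*

*(ii) Under B1 to B5, the gains can be chosen so that, in addition,*
$$\hat\theta_n-\theta=\Sigma(\theta)^{-1}\,n^{-1}\sum_{i=1}^nb(Z_i,\theta)e_i+o_P(n^{-1/2}). \tag{4.1}$$

PROOF. Sum the envelopes in B2 over a sequence of balls, with sufficiently small weights. This gives one $L\in L^2(\mu_1)$ and constants $C_R$ such that $|F(z,\cdot)|$ and its Lipschitz constant are at most $C_RL(z)$ on the ball of radius $R$.

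Choose a smooth $\lambda>0$ such that $\lambda+\|\nabla\lambda\|\le1/(1+C_{R+1})$ on each shell $R-1\le\|x\|\le R$. A locally finite sum of small bump functions will do. With $\phi$ from Lemma 4.1, put
$$h(x,z,e)=\lambda(x)\phi(z)\{F(z,x)-F(z,\theta)-e\},\qquad \nu_n=0.$$
Then $h(x,\xi_n)$ is observable, A2 and A3 hold, and $\bar h(x)=\lambda(x)\{\Phi(x)-\Phi(\theta)\}$.

Define the gauge
$$\omega(s)=\min\{\lambda(x)\|\Phi(x)-\Phi(y)\|:\ \|y\|\le s+1/s,\ \|x-y\|=s\},$$
which does not depend on $\theta$. The inequality in A4 holds with $c_0=1$ whenever $s=\|x-\theta\|$ satisfies $s+1/s\ge\|\theta\|$. The other values of $s$ lie in a compact subset of $(0,\infty)$, so A4 holds with some $c_0>0$. Theorem 3.1 now proves (i), with
$$a_n(z,x)=n^{-1}\lambda(x)H_n(x)\phi(z).$$

For (ii), A6 follows from B5. Put
$$\tilde h(x,z,e)=\Sigma(x)^{-1}b(z,x)\{F(z,x)-F(z,\theta)-e\}.$$
Take a common envelope in B4, as above. Then $\tilde h$ and its first two derivatives in $x$ are bounded by $\Gamma(\|x\|)w(z,e)$, where $w\in L^2(\mu)$ and $\Gamma$ does not depend on $\theta$. At $\theta$, the function $\tilde h$ has mean zero and its derivative has mean $I$. So A7 holds after $w$ is enlarged.

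Theorem 3.2 gives (4.1). Its recursion has the form (1.2), since outside $\mathcal N$ the gain is the Gauss–Newton gain $n^{-1}\chi_n(x)\Sigma(x)^{-1}b(z,x)$. □

REMARK. The right side of (4.1) is the usual expansion of the least squares estimator. For iid observations with error variance $\sigma^2$, it gives the limit law $N(0,\sigma^2\Sigma(\theta)^{-1})$ for $n^{1/2}(\hat\theta_n-\theta)$. For iid observations, B3 is also necessary for the existence of any consistent estimator, since two parameters violating it give the data the same law.

EXAMPLE (the gain must vary with time). Let $p=1$, let $Z_n$ alternate between 1 and 2, and let
$$F(1,x)=e^x\cos x,\qquad F(2,x)=e^x\sin x,\qquad e_n=0.$$
Assumptions B1 to B5 hold. Nevertheless, no gain $n^{-1}a(Z_n,x)$ with $a$ bounded and continuous gives convergence for every $\theta$ and every start.

If $a(1,0)=a(2,0)=0$, the point 0 is fixed. Otherwise there is $\theta>0$ with
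$$\sum_{z=1}^2a(z,0)\{F(z,\theta)-F(z,0)\}<0.$$
For some $\delta>0$ and all large $n$, two consecutive steps starting in $[-\delta,0]$ then have a negative sum. Two steps starting below $-\delta$ move the estimate by less than $\delta$. If the recursion starts from 0 at a late time, every second estimate is therefore nonpositive, and $\hat\theta_n$ does not converge to $\theta$. The gains of Theorem 4.2 succeed for every $\theta$, starting time and starting value. □

## REFERENCES

ALBERT, A.E. and GARDNER, L.A., JR. (1967). *Stochastic Approximation and Nonlinear Regression*. M.I.T. Press, Cambridge, Mass.

BENNETT, C.H. (1973). Logical reversibility of computation. *IBM J. Res. Develop.* 17 525–532.

CORON, J.-M. (1992). Global asymptotic stabilization for controllable systems without drift. *Math. Control Signals Systems* 5 295–312.

COVER, T.M. (1969). Hypothesis testing with finite statistics. *Ann. Math. Statist.* 40 828–835.

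DIPPON, J. (1998). Globally convergent stochastic optimization with optimal asymptotic distribution. *J. Appl. Probab.* 35 395–406.

DÜRR, H.-B., STANKOVIĆ, M.S., EBENBAUER, C. and JOHANSSON, K.H. (2013). Lie bracket approximation of extremum seeking systems. *Automatica* 49 1538–1552.

GELFAND, S.B. and MITTER, S.K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29 999–1018.

GORDIN, M.I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10 1174–1176.

KUSHNER, H.J. and CLARK, D.S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

NGUYEN, D. (2026). An efficient stochastic generalized method of moments estimator for nonlinear moment models. arXiv:2610.12873.

NUSSBAUM, R.D. (1983). Some remarks on a conjecture in parameter adaptive control. *Systems Control Lett.* 3 243–246.

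ORTEGA, R., GROMOV, V., NUÑO, E., PYRKIN, A. and ROMERO, J.G. (2019). Parameter estimation of nonlinearly parameterized regressions without overparameterization nor persistent excitation: application to system identification and adaptive control. arXiv:1910.08016.

REIMANN, P. (2002). Brownian motors: noisy transport far from equilibrium. *Phys. Rep.* 361 57–265.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22 400–407.

RUPPERT, D. (n.d.). Convergence of recursive estimators with applications to nonlinear regression. Technical report, University of North Carolina.

RUPPERT, D. (1985). A Newton–Raphson version of the multivariate Robbins–Monro procedure. *Ann. Statist.* 13 236–245.

SAUER, T., YORKE, J.A. and CASDAGLI, M. (1991). Embedology. *J. Statist. Phys.* 65 579–616.

SCHEINKER, A. and KRSTIĆ, M. (2013). Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions. *IEEE Trans. Automat. Control* 58 1107–1122.

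YAKOWITZ, S. (1993). A globally convergent stochastic approximation. *SIAM J. Control Optim.* 31 30–40.
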